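# The Number of Kernel Machines Needed to Learn a Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple kernel learning and many structured sparsity problems are commonly solved by a wrapper, which repeatedly chooses weights for $n$ kernels or features and calls a standard solver for the resulting quadratically regularized problem. We ask how many calls are needed to approach the optimal objective within a factor $1+\epsilon$.

We show that the answer is $\min\{(n/\epsilon)^{1/3},n\}$, up to logarithmic factors. The upper bound holds for every nonnegative convex loss and every compact convex set of weights, with constants independent of the data. The lower bound holds for randomized wrappers around an exact support vector machine solver, even if the solver discloses its support vectors. At constant accuracy we also determine the number of calls, up to logarithmic factors, for each permutation invariant set of weights. For $\ell_r$-norm kernel learning it is $n^{1/(2r+1)}$.

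## 1 Introduction

The choice of a kernel, or of a small set of relevant features, can often be made by solving one convex program. Let $\mathcal H_1,\dots,\mathcal H_n$ be Hilbert spaces, let $L$ be a convex loss defined on tuples $f=(f_1,\dots,f_n)$ with $f_i\in\mathcal H_i$, and let $\Lambda$ be a convex set of nonnegative weights. The program is

$$\min_f\big\{L(f)+\|f\|_\Lambda^2\big\},\qquad \|f\|_\Lambda^2=\inf_{\lambda\in\Lambda}\sum_{i=1}^n\frac{\|f_i\|^2}{\lambda_i}.\tag{1.1}$$

When $\Lambda$ is the simplex, $\|f\|_\Lambda=\sum_i\|f_i\|$. This gives the Lasso, the group Lasso and multiple kernel learning [14]. Other sets give $\ell_r$-norm kernel learning [12], the $k$-support norm [2], and the wedge and graph norms of Micchelli, Morales and Pontil [16].

Exchanging the two minimizations turns (1.1) into the problem of minimizing over $\Lambda$ the function

$$F(\lambda)=\min_f\Big\{L(f)+\sum_{i=1}^n\frac{\|f_i\|^2}{\lambda_i}\Big\}.\tag{1.2}$$

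If $\mathcal H_i$ has reproducing kernel $K_i$ and $L$ depends only on $\sum_if_i$, then (1.2) is the training problem of an ordinary kernel machine with kernel $\sum_i\lambda_iK_i$. A wrapper leaves that problem to an existing solver and only adjusts $\lambda$. Its natural measure of cost is the number of machines it trains.

We determine this number. A factor $1+\epsilon$ can always be reached with

$$O\big(\min\{(n/\epsilon)^{1/3}\log^5(2n/\epsilon),\ n\log(2/\epsilon)\}\big)$$

calls, whatever the loss, the kernels and the set $\Lambda$. Conversely, on the simplex every wrapper, deterministic or randomized, needs

$$\Omega\big(\min\{(n/\epsilon)^{1/3},n\}/\log(2n)\big)$$

calls for some support vector machine problem.

Many wrappers have been proposed. They include cutting planes [21], reduced gradients [19], the level method [22] and alternating minimization [12, 16]. Their analyses give either convergence without a rate or a rate whose constants depend on the data. We know of no earlier lower bound for such methods. For a general loss, we also know of no data independent upper bound that is sublinear in $n$.

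The closest results concern the simplex and a least squares solver. Building on [6], Chin, Mądry, Miller and Peng [5] solve grouped problems with $\tilde O(n^{1/3}\epsilon^{-8/3})$ calls. Ene and Vladu [8] solve basis pursuit with $\tilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ calls. Methods for the dual problems that solve general linear systems need $\tilde O(n^{1/3}\epsilon^{-2/3})$ solves [4], and there $n$ can be replaced by the rank of the data matrix [11, 15]. We improve the dependence on $\epsilon$ in these bounds and remove the restrictions on $L$ and $\Lambda$.

Several of our tools are borrowed. We use the formulation (1.1) and the elimination of variables in [16]. Lemma 3.1 adapts the Steiner point analysis of Bubeck, Klartag, Lee, Li and Sellke [3], in the functional form introduced by Sellke [20]. We combine it with the averaging of accelerated level methods [13] and an optimistic step [18]. We understand that recent preprints of Martínez-Rubio, Guzmán and coauthors apply slowly moving centers to the question in [10] about optimization over $\ell_1$ balls, and we claim no novelty for that principle. The staggered constraints in our lower bound follow Nemirovski [17]. The new ingredients are an accelerated step that changes nothing but the weights, a procedure that recenters the weights using only low accuracy solutions, and a counting argument for support vectors.

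Section 2 defines the model and derives the inequalities supplied by a call. Section 3 presents the accelerated method, and Section 4 uses it to prove the general upper bound. Section 5 contains the lower bound, and Section 6 treats permutation invariant sets. One technical proof is deferred to the appendix.

## 2 Training value

We write $\mathbb N_n=\{1,\dots,n\}$ and let $\mathbb R^n_+$ and $\mathbb R^n_{++}$ be the closed and open positive orthants. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_i$, and inequalities between vectors hold coordinatewise. The letters $c,C$ denote positive absolute constants. We set $|f|=(\|f_i\|:i\in\mathbb N_n)$ and

$$\Gamma(b,\lambda)=\sum_{i\in\mathbb N_n}\frac{b_i^2}{\lambda_i},\qquad b\in\mathbb R^n,\ \lambda\in\mathbb R^n_{++}.$$

This function is jointly convex, and the Cauchy–Schwarz inequality gives

$$\|b\|_1^2\le\|\lambda\|_1\,\Gamma(b,\lambda).\tag{2.1}$$

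Throughout, $L$ is convex and lower semicontinuous, takes values in $[0,\infty]$, and is finite somewhere. For $\lambda\in\mathbb R^n_{++}$, problem (1.2) then has a unique solution $f(\lambda)$, and we put

$$u_i(\lambda)=\|f_i(\lambda)\|/\lambda_i.$$

For a kernel machine with coefficient vector $\alpha$, the number $u_i(\lambda)^2$ is the familiar quantity $\alpha^\top K_i\alpha$. The set $\Lambda\subset\mathbb R^n_+$ is compact and convex, and it meets $\mathbb R^n_{++}$. We let $F^*$ be the infimum of $F$ on $\Lambda\cap\mathbb R^n_{++}$.

**Definition 2.1.** A *call* at $\lambda\in\mathbb R^n_{++}$ returns $F(\lambda)$ and $u(\lambda)$. A *wrapper* is an algorithm which knows $\Lambda$ and accesses $L$ only through calls. Its output is the point $\hat\lambda$ of its last call, which must belong to $\Lambda$. It *attains accuracy* $\epsilon$ if $F(\hat\lambda)\le(1+\epsilon)F^*$.

In that case $f(\hat\lambda)$ solves (1.1) within the same factor. Calls other than the last may be made outside $\Lambda$, although our methods never do so.

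A call at $y$ determines the affine function

$$A_y(b)=F(y)+\sum_{i\in\mathbb N_n}y_iu_i(y)^2-2\langle u(y),b\rangle,\qquad b\in\mathbb R^n.$$

**Proposition 2.1.** *Let $x,y\in\mathbb R^n_{++}$.*

*(a) For every $f$, we have $L(f)\ge A_y(|f|)$.*

*(b) We have*
$$F(x)\ge F(y)+\sum_i(y_i-x_i)u_i(y)^2+\sum_ix_i\big(u_i(x)-u_i(y)\big)^2.$$
*In particular, $F$ is convex and continuous on $\mathbb R^n_{++}$.*

*(c) If $x\ge ty$ with $0<t\le1$, then $F(x)\le F(y)/t$.*

**Proof.** By optimality, $(-2f_i(y)/y_i:i\in\mathbb N_n)$ is a subgradient of $L$ at $f(y)$. Hence
$$L(f)\ge L(f(y))-2\sum_iu_i(y)\|f_i\|+2\sum_iy_iu_i(y)^2.$$
Since $L(f(y))=F(y)-\sum_iy_iu_i(y)^2$, this is (a).

For (b), apply (a) to $f(x)$, add $\sum_ix_iu_i(x)^2$ to both sides and complete the square. The resulting inequality shows that $F$ has a subgradient at every point.

For (c), use $f(y)$ as a candidate in the definition of $F(x)$ and recall that $L\ge0$. ∎

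The next consequence describes a move of the weights from $x$ towards $z$. Its negative term will pay for the error made by predicting $u(y)$ with $u(x)$.

**Corollary 2.1.** *Let $x,z\in\mathbb R^n_{++}$, $\theta\in[0,1]$ and $y=(1-\theta)x+\theta z$. For every $b\in\mathbb R^n$,*
$$F(y)\le(1-\theta)F(x)+\theta\big(A_y(b)+\Gamma(b,z)\big)-(1-\theta)\sum_ix_i\big(u_i(x)-u_i(y)\big)^2.$$

**Proof.** Minimizing over $b$ shows that
$$A_y(b)+\Gamma(b,z)\ge F(y)+\sum_i(y_i-z_i)u_i(y)^2.$$
Add $\theta$ times this inequality to $1-\theta$ times the one in Proposition 2.1(b). The linear terms cancel. ∎

## 3 Optimization method

Our method maintains an increasing sequence of lower models in the variable $b$, which represents $|f|$. It needs points at which these models are small and which move little from one model to the next. The following lemma, proved in the appendix, provides them.

**Lemma 3.1.** *Let $N\in\mathbb N$, $R>0$ and $0<\eta\le\Delta$. There is a rule, depending only on $n,N,R,\eta$, which assigns a point $s(M)\in\mathbb R^n$ to each convex function $M:\mathbb R^n\to\mathbb R$ that is bounded below, and which has the following property.*

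*Suppose that $M_0\le M_1\le\dots\le M_N$ are such functions and that, for some $v\in\mathbb R$ and $p^\circ,q^\circ\in\mathbb R^n$,*
$$M_0\ge v-\Delta,\qquad M_N(p^\circ+q^\circ)\le v,\qquad\|p^\circ\|_1\le R,\qquad\|q^\circ\|_2^2\le R^2/N.$$
*Then $M_t(s(M_t))\le v+\eta$ for every $t$, and*
$$\sum_{t\in\mathbb N_N}\|s(M_t)-s(M_{t-1})\|_2\le CR\,\frac\Delta\eta\,\log(6nN).$$

For later use we allow a known function to be added to $F$. Let $D\subset\mathbb R^n_{++}$ be compact and convex, let $G:D\to\mathbb R$ be convex and continuous, and let $\lambda^\circ$ minimize $J=F+G$ on $D$.

**Theorem 3.1.** *Suppose we are given $a\in\mathbb R^n_{++}$, $x^0\in D$, $N\in\mathbb N$ and positive numbers $Q,B,\Delta,\eta$, with $\zeta:=\Delta/\eta\ge1$, such that*

*(i) every $\lambda\in D$ satisfies $\lambda\ge a$, and $\sum_{i\in I}\lambda_i/a_i\le Q$ whenever $|I|\le N$;*

*(ii) $F(\lambda^\circ)\le B$ and $J(x^0)\le J(\lambda^\circ)+\Delta$.*

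*There is an absolute constant $C_0$ such that, if*
$$N\ge4\log(3\zeta)\quad\text{and}\quad N^3\ge C_0\,\frac{QB}{\eta}\,\zeta^2\log(3\zeta)\log^2(6nN),\tag{3.1}$$
*then $N+1$ calls suffice to find $x\in D$ with $J(x)\le J(\lambda^\circ)+\eta$.*

**Proof.** Dividing $\lambda_i$ by $a_i$ and the norm of $\mathcal H_i$ by $\sqrt{a_i}$ leaves the problem and the information in a call unchanged. We therefore assume that $a=\mathbf 1$.

*Step 1: the algorithm.* Define the finite convex functions
$$\Omega(b)=\min_{\lambda\in D}\{\Gamma(b,\lambda)+G(\lambda)\},\qquad E_y(b)=A_y(b)+\Omega(b).$$
Let $s(\cdot)$ be the rule of Lemma 3.1 with $R=\sqrt{QB}$ and accuracy $\eta/3$. Let $\theta=2\log(3\zeta)/N$, so that $\theta\le1/2$.

Make a call at $x^0$, let $M_0$ be the constant function $J(x^0)-\Delta$, and put $s^0=s(M_0)$. For $t=1,\dots,N$ do the following.

1. Let $b^t$ minimize $E_{x^{t-1}}(b)+2\theta\|b-s^{t-1}\|_2^2$, and let $z^t\in D$ attain the minimum defining $\Omega(b^t)$.
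2. Make a call at $y^t=(1-\theta)x^{t-1}+\theta z^t$.
3. Let $x^t$ be whichever of $x^{t-1}$ and $y^t$ has the smaller value of $J$.
4. Put $M_t=\max\{M_{t-1},E_{y^t}\}$ and $s^t=s(M_t)$.

*Step 2: the centers.* Let $v=J(\lambda^\circ)$ and $b^\circ=|f(\lambda^\circ)|$. By Proposition 2.1(a), for every $y$,
$$E_y(b^\circ)\le L(f(\lambda^\circ))+\Gamma(b^\circ,\lambda^\circ)+G(\lambda^\circ)=v.$$
Also $v-\Delta\le M_0\le v$, and therefore $M_N(b^\circ)\le v$.

Let $I$ index the $\min\{N,n\}$ largest coordinates of $\lambda^\circ$. Write $b^\circ=p^\circ+q^\circ$, where $p^\circ$ is supported on $I$ and $q^\circ$ on its complement. We have $\Gamma(b^\circ,\lambda^\circ)\le B$, so (2.1), applied to the coordinates in $I$, gives $\|p^\circ\|_1\le R$. Outside $I$ we have $\lambda_i^\circ\le Q/N$, and so $\|q^\circ\|_2^2\le R^2/N$. Lemma 3.1 now yields
$$E_{y^t}(s^t)\le v+\frac\eta3,\qquad\sum_{t\in\mathbb N_N}\|s^t-s^{t-1}\|_2\le S:=C\sqrt{QB}\,\zeta\log(6nN).\tag{3.2}$$

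*Step 3: one iteration.* Abbreviate $x=x^{t-1}$, $y=y^t$, $b=b^t$ and $w=u(y)-u(x)$. Corollary 2.1, the convexity of $G$, and the inequalities $x\ge\mathbf 1$ and $\theta\le1/2$ give
$$J(y)\le(1-\theta)J(x)+\theta E_y(b)-\tfrac12\|w\|_2^2.\tag{3.3}$$
The function minimized by $b$ is strongly convex, so
$$E_x(b)+2\theta\|b-s^t\|_2^2\le E_x(s^t)+2\theta\|s^t-s^{t-1}\|_2^2.$$
The difference $E_y-E_x$ is affine with gradient $-2w$. Hence
$$\begin{aligned}E_y(b)&\le E_y(s^t)+2\langle w,s^t-b\rangle-2\theta\|s^t-b\|_2^2+2\theta\|s^t-s^{t-1}\|_2^2\\&\le E_y(s^t)+\frac{\|w\|_2^2}{2\theta}+2\theta\|s^t-s^{t-1}\|_2^2.\end{aligned}$$
When we substitute this in (3.3), the terms containing $w$ cancel. By (3.2),
$$J(y^t)-v\le(1-\theta)\big(J(x^{t-1})-v\big)+\frac{\theta\eta}3+2\theta^2\|s^t-s^{t-1}\|_2^2.\tag{3.4}$$

*Step 4: the final error.* At least $N/2$ iterations satisfy $\|s^t-s^{t-1}\|_2\le2S/N$. Consider the positive part of
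$$J(x^t)-v-\eta/3-8\theta S^2/N^2.$$
It never increases. By (3.4), it contracts by the factor $1-\theta$ in each of those iterations. Therefore
$$J(x^N)-v\le\Delta e^{-\theta N/2}+\frac\eta3+\frac{16S^2\log(3\zeta)}{N^3}.$$
The first term equals $\eta/3$. The last is at most $\eta/3$ by (3.1), if $C_0$ is large enough. ∎

No smoothness of $L$ and no bound on the gradient of $F$ were used. As in [16, Section 6], the variable $b$ can be eliminated from the first instruction of the algorithm. The vector $z^t$ minimizes over $D$ the function
$$G(\lambda)-\sum_{i\in\mathbb N_n}\frac{\lambda_i\big(u_i(x^{t-1})+2\theta s_i^{t-1}\big)^2}{1+2\theta\lambda_i}.$$

## 4 General penalties

Theorem 3.1 requires the weights to stay above a fixed vector. On the simplex one could impose $\lambda_i\ge\epsilon/n$, but then $Q=n/\epsilon$, which leads to the rate $n^{1/3}\epsilon^{-2/3}$. We shall instead learn a nearly optimal vector relative to which $Q$ remains of order $n\log^2(2n)$.

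Assume for now that $\Lambda\subset\mathbb R^n_{++}$, and fix a minimizer $\lambda^*$ of $F$ on $\Lambda$. Let $k$ be the least positive integer with $2^k\ge64k^2n$, and put $Q=64k^2n$. Thus $k\le C\log(2n)$.

**Definition 4.1.** A point $a\in\Lambda$ is a *$\delta$-anchor* if $F(a)\le F^*+\delta$ and $\sum_i\lambda_i^*/a_i\le Q$.

**Proposition 4.1.** *Let $0<\epsilon\le1$ and $\delta>0$. Given a $\delta$-anchor $a$ with $F(a)\le2\delta/\epsilon$, a $\delta/2$-anchor can be found with at most $C(n/\epsilon)^{1/3}\log^4(2n/\epsilon)$ calls.*

**Proof.** The set $D=\{\lambda\in\Lambda:\sum_i\lambda_i/a_i\le Q\}$ contains $a$ and $\lambda^*$. Put $\mu=\delta/(8Q)$. For $V\subseteq\mathbb N_n$ and $0\le j\le k$, define
$$\Phi_{V,j}(\lambda)=\sum_{i\in V}\min\Big\{\frac{\lambda_i}{a_i},2^j\Big\}-\frac{F(\lambda)-F^*}{\mu},\qquad W(V,j)=\max_{\lambda\in D}\Phi_{V,j}(\lambda).$$
Evaluating at $\lambda^*$ shows that $W(V,j)\ge0$. Moreover, $W(V,j)$ is nondecreasing in $V$. We call $\lambda\in D$ *good for $(V,j)$* if $\Phi_{V,j}(\lambda)\ge W(V,j)-kn$. Every good point satisfies
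$$F(\lambda)-F^*\le\mu(Q+kn)\le\delta/4.\tag{4.1}$$

*Step 1: computing a good point.* Let
$$G(\lambda)=-\mu\sum_{i\in V}\min\{\lambda_i/a_i,2^j\},\qquad J=F+G.$$
The function $G$ is convex, and $-\delta/8\le G\le0$ on $D$. A point is good exactly when it minimizes $J$ on $D$ up to an error $\mu kn$. We also have $J(a)\le\min_DJ+2\delta$.

Put $\omega=kn/(32Q)=1/(2048k)$ and $D'=(1-\omega)D+\omega a$. Then $a\in D'\subseteq D$, and convexity gives $\min_{D'}J\le\min_DJ+2\omega\delta$. A minimizer $\lambda^\circ$ of $J$ on $D'$ satisfies
$$F(\lambda^\circ)\le F(a)+\delta/8\le3\delta/\epsilon.$$

Apply Theorem 3.1 on $D'$, starting from $a$, with lower bound $\omega a$ on the weights and ratio bound $Q/\omega$. Take
$$B=3\delta/\epsilon,\qquad\Delta=2\delta,\qquad\eta=2\omega\delta.$$
The total error is at most $4\omega\delta=\mu kn$. Here $\zeta=1/\omega$, and the second condition in (3.1) holds once
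$$N^3\ge Ck^6(n/\epsilon)\log(2k)\log^2(6nN).$$
Thus a good point costs at most $C(n/\epsilon)^{1/3}\log^3(2n/\epsilon)$ calls.

*Step 2: collecting large coordinates.* Start with $V_0=\mathbb N_n$. For $j=1,\dots,k$, compute a good point $\lambda'$ for $(V_{j-1},j)$ and set
$$I'=\{i\in V_{j-1}:\lambda_i'\ge6ka_i\}.$$
Then compute a good point $\lambda''$ for $(V_{j-1}\setminus I',j)$ and set
$$I''=\{i\in V_{j-1}\setminus I':\lambda_i''\ge6ka_i\},\qquad V_j=V_{j-1}\setminus(I'\cup I'').$$

The coordinates outside $I'$ contribute at most $6kn$ to $\Phi_{V_{j-1},j}(\lambda')$. The same reasoning applies to $\lambda''$. By the monotonicity of $W$,
$$\min\{\Phi_{I',j}(\lambda'),\ \Phi_{I'',j}(\lambda'')\}\ge W(V_j,j)-7kn.$$

Let $\bar\lambda=(\lambda'+\lambda'')/2$. For $i\in I'$ we have
$$\min\{\bar\lambda_i/a_i,2^{j-1}\}\ge\tfrac12\min\{\lambda_i'/a_i,2^j\},$$
and the analogous inequality holds for $\lambda''$ on $I''$. Since $I'$ and $I''$ are disjoint and $F$ is convex,
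$$W(V_{j-1},j-1)\ge\Phi_{V_{j-1},j-1}(\bar\lambda)\ge\tfrac12\big(\Phi_{I',j}(\lambda')+\Phi_{I'',j}(\lambda'')\big)\ge W(V_j,j)-7kn.$$

We sum over $j$ and use $W(V_0,0)\le n$. Because $\lambda_i^*/a_i\le Q\le2^k$ for every $i$, we obtain
$$\sum_{i\in V_k}\frac{\lambda_i^*}{a_i}=\Phi_{V_k,k}(\lambda^*)\le W(V_k,k)\le8k^2n=\frac Q8.\tag{4.2}$$

*Step 3: the new anchor.* Let $\tilde\lambda$ be the average of the $2k$ good points, and put $a^+=\frac14a+\frac34\tilde\lambda$. By (4.1) and convexity, $F(a^+)\le F^*+\delta/2$.

For every $i$ we have $a_i^+\ge a_i/4$. If $i\notin V_k$, then one of the good points has $i$-th coordinate at least $6ka_i$, so $a_i^+\ge2a_i$. Together with (4.2), this gives
$$\sum_i\frac{\lambda_i^*}{a_i^+}\le4\cdot\frac Q8+\frac Q2=Q.\qquad∎$$

We now return to an arbitrary set $\Lambda$ as in Section 2.

**Theorem 4.1.** *For every $\Lambda$ and $0<\epsilon\le1$, there is a deterministic wrapper which, for every $L$, attains accuracy $\epsilon$ with at most*
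$$C\min\big\{(n/\epsilon)^{1/3}\log^5(2n/\epsilon),\ n\log(2/\epsilon)\big\}$$
*calls.*

**Proof.** Choose $\lambda^0\in\Lambda\cap\mathbb R^n_{++}$ and replace $\Lambda$ by its subset $(1-\epsilon/4)\Lambda+(\epsilon/4)\lambda^0$. By Proposition 2.1(c), the optimal value grows by at most the factor $(1-\epsilon/4)^{-1}$. Accuracy $\epsilon/4$ on the new set therefore gives accuracy $\epsilon$ on the old one. Hence it suffices to treat $\Lambda\subset\mathbb R^n_{++}$.

Let $a$ maximize $\sum_i\log\lambda_i$ on $\Lambda$. The optimality condition says that $\sum_i\lambda_i/a_i\le n$ for all $\lambda\in\Lambda$. In particular $a\ge\lambda^*/n$, and so $F(a)\le nF^*$. Thus $a$ is a $\delta$-anchor with $\delta=F(a)$.

As long as $\delta>\epsilon F(a)/2$, apply Proposition 4.1 to replace $a$ and halve $\delta$. This happens at most $\lceil\log_2(2n/\epsilon)\rceil$ times. At the end,
$$F(a)\le F^*/(1-\epsilon/2)\le(1+\epsilon)F^*,$$
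and a last call at $a$ proves the first bound.

The second bound comes from the classical center of gravity method, run in the affine hull of $\Lambda$. Make a call at the centroid $y$ of the current body, and discard all $x$ with $\sum_i(y_i-x_i)u_i(y)^2>0$. These points satisfy $F(x)>F(y)$ by Proposition 2.1(b). If this affine function of $x$ vanishes on $\Lambda$, then $y$ is optimal. Otherwise, by Grünbaum's theorem [9], at most a fraction $1-1/e$ of the volume remains.

Put $t=\epsilon/(1+\epsilon)$. After $Cn\log(2/\epsilon)$ calls, some point of $(1-t)\lambda^*+t\Lambda$ has been discarded. Its value is at most $(1+\epsilon)F^*$ by Proposition 2.1(c). The same is therefore true of the best centroid, which we output. ∎

## 5 Lower bound

The hard instances are linear support vector machines. We take $\mathcal H_i=\mathbb R$, so that each kernel corresponds to one feature. Fix $m\in\mathbb N_n$ and $\rho>0$, put $\gamma=\rho^2/n$, and assume that $m\gamma\le1/2$. For a sequence $(i_1,\dots,i_m)\in\mathbb N_n^m$, let $L(f)$ be zero if
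$$\sum_{i\in\mathbb N_n}f_i+\rho f_{i_j}\ge1-j\gamma\qquad\text{for all }j\in\mathbb N_m,\tag{5.1}$$
and infinite otherwise. This is the hard margin loss for the positively labeled examples $(\mathbf 1+\rho e_{i_j})/(1-j\gamma)$.

We strengthen the calls by letting them return
$$P(\lambda)=\{(j,i_j):\text{constraint }j\text{ is tight at }f(\lambda)\}.$$
Removing constraints that are not tight does not change the minimizer of a strictly convex function. Hence $\lambda$ and $P(\lambda)$ determine the predictor $f(\lambda)$, the value $F(\lambda)$ and all the support vectors.

The key observation is that, whatever the weights, the possible sets $P(\lambda)$ can be covered by a few small sets.

**Lemma 5.1.** *For each $\lambda\in\mathbb R^n_{++}$ there is a family of at most $9n^4$ subsets of $\mathbb N_m\times\mathbb N_n$, each of size at most $2n$, such that for every sequence $(i_1,\dots,i_m)$ one member of the family contains $P(\lambda)$. Moreover, $f(\lambda)\ge0$ and $\|f(\lambda)\|_1\le1$.*

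**Proof.** Write $f=f(\lambda)$. The Karush–Kuhn–Tucker conditions provide numbers $\alpha_j\ge0$ such that
$$f_i=\lambda_i\Big(\sigma+\rho\sum_{j:\,i_j=i}\alpha_j\Big),\qquad\sigma=\sum_j\alpha_j.$$
Thus $\sigma\lambda_i\le f_i\le(1+\rho)\sigma\lambda_i$.

Put $\tau=1-\|f\|_1$. A tight constraint reads $\tau-j\gamma=\rho f_{i_j}$. At least one constraint is tight, because the origin is infeasible. It follows that $\tau>0$ and $\sigma\|\lambda\|_1\le\|f\|_1\le1$. It also follows that $P(\lambda)$ is contained in
$$Z(\sigma,\tau)=\{(j,i):\rho\sigma\lambda_i\le\tau-j\gamma\le\rho(1+\rho)\sigma\lambda_i\}.$$

For fixed $i$, the values of $j$ in this set lie in an interval of length $\rho^2\sigma\lambda_i/\gamma=n\sigma\lambda_i$. Hence
$$|Z(\sigma,\tau)|\le\sum_i(1+n\sigma\lambda_i)\le2n.$$

Finally, $Z(\sigma,\tau)$ is determined by the position of $(\sigma,\tau)$ relative to $2mn$ lines which depend only on $\lambda$, $\rho$ and $\gamma$. An arrangement of $q$ lines has at most $2q^2+1$ vertices, edges and cells in total. So at most $8m^2n^2+1\le9n^4$ sets occur. ∎

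**Proposition 5.1.** *Let $i_1,\dots,i_m$ be independent and uniform on $\mathbb N_n$. For any randomized wrapper making at most $T$ calls, the probability that its output satisfies*
$$\|f(\hat\lambda)\|_1\le1-m\gamma-2\rho/n\tag{5.2}$$
*is at most $(500n^4)^T2^{-m}$.*

**Proof.** We condition on the internal randomness of the wrapper and repeat its last call if necessary. We may then assume that it is deterministic and makes exactly $T$ calls.

Let $U_t$ be the union of the first $t$ answers, with $U_0=\emptyset$. The $t$-th answer is determined by the $t$-th weight vector and $U_t$: solve the problem with the constraints in $U_t$ and list the tight ones. The whole transcript is therefore determined by the sets $U_t\setminus U_{t-1}$.

Fix the sizes $r_1,\dots,r_T$ of these sets and let $r=\sum_tr_t$. By Lemma 5.1, the number of transcripts with these sizes is at most
$$\prod_{t\in\mathbb N_T}9n^4\,\frac{(2n)^{r_t}}{r_t!}.$$

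Consider one such transcript for which (5.2) holds. It specifies $r$ of the indices $i_j$, as well as the vector $f=f(\hat\lambda)$. By (5.1) and (5.2), any instance producing it has $f_{i_j}\ge2/n$ for every $j$. At most $n/2$ coordinates of $f$ are that large. The probability of this transcript is thus at most $n^{-r}2^{-(m-r)}$.

Summing over transcripts and sizes gives the bound
$$2^{-m}\Big(9n^4\sum_{l\ge0}\frac{4^l}{l!}\Big)^T=2^{-m}(9e^4n^4)^T\le2^{-m}(500n^4)^T.\qquad∎$$

Consequently, if (5.2) holds with probability at least $1/2$ on every instance, then
$$T\ge\max\Big\{1,\ \frac{m-1}{\log_2(500n^4)}\Big\}.\tag{5.3}$$

**Theorem 5.1.** *Let $\Lambda=\{\lambda\in\mathbb R^n_+:\|\lambda\|_1=1\}$ and $0<\epsilon\le1$. Suppose a randomized wrapper makes at most $T$ calls and attains accuracy $\epsilon$ with probability at least $1/2$ for every hard margin linear support vector machine. Then*
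$$T\ge c\,\frac{\min\{(n/\epsilon)^{1/3},\,n\}}{\log(2n)}.$$

**Proof.** Take
$$m=\big\lfloor\min\{(n/(16\epsilon))^{1/3},\ n/16\}\big\rfloor,\qquad\rho=2\epsilon m.$$
If $m=0$, the claim follows from $T\ge1$. Otherwise $m\gamma=4\epsilon^2m^3/n\le\epsilon/4$ and $2\rho/n\le\epsilon/4$.

The vector
$$f=\frac1{m(1+2\epsilon)}\sum_{j\in\mathbb N_m}e_{i_j}$$
satisfies (5.1). Letting $\lambda$ tend to $f/\|f\|_1$ shows that $F^*\le\|f\|_1^2=(1+2\epsilon)^{-2}$. If the wrapper attains accuracy $\epsilon$, then (2.1) gives
$$\|f(\hat\lambda)\|_1\le\sqrt{F(\hat\lambda)}\le\frac{1+\epsilon/2}{1+2\epsilon}\le1-\frac\epsilon2.$$
This implies (5.2), and (5.3) completes the proof. ∎

The theorem also holds for soft margins when all calls lie in the simplex. In that case $\sigma\le1$ in Lemma 5.1, so the Lagrange multipliers $2\alpha_j(1-j\gamma)$ of the margin constraints are at most $2$. Replacing $L$ by twice the sum of the hinge losses then changes neither $f(\lambda)$ nor $F(\lambda)$.

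## 6 Symmetric penalties

Theorems 4.1 and 5.1 show that the simplex is a hardest set of weights, up to logarithmic factors. Other sets can be easier. We now determine by how much, at constant accuracy, when $\Lambda$ is invariant under permutations of the coordinates.

For $N\in\mathbb N_n$, let $h(N)$ be the largest average of $N$ coordinates of a point of $\Lambda$. Multiplying $\Lambda$ by a constant only rescales the norms, so we normalize it by $h(n)=1$. The function $h$ is nonincreasing and satisfies $h(N)\le n/N$. By averaging over permutations, for any $N$ coordinates there is a point of $\Lambda$ which equals $h(N)$ on all of them. In particular $\mathbf 1\in\Lambda$.

**Definition 6.1.** The *critical size* of $\Lambda$ is
$$N_\Lambda=\min\{N\in\mathbb N_n:h(N)\le N^2\}.$$

**Theorem 6.1.** *Let $\Lambda$ be permutation invariant. There is a deterministic wrapper which achieves $F(\hat\lambda)\le2F^*$ for every $L$ with at most $CN_\Lambda\log^2(2n)$ calls. Any randomized wrapper which does so with probability at least $1/2$ for every hard margin linear support vector machine needs at least $cN_\Lambda/\log(2n)$ calls.*

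**Proof.** For the upper bound take $D=\frac34\Lambda+\frac14\mathbf 1$, $a=\frac14\mathbf 1$ and $G=0$. Proposition 2.1(c) gives $\min_DF\le\frac43F^*$ and $F(\mathbf 1)\le nF^*$. For $N\ge N_\Lambda$, condition (i) of Theorem 3.1 holds with $Q=4NN_\Lambda^2$.

Given $x\in D$ with $F(x)>0$, apply that theorem with $B=\Delta=F(x)$ and $\eta=F(x)/8$. Condition (3.1) holds for $N=\lceil CN_\Lambda\log(2n)\rceil$, and we obtain $x^+\in D$ with
$$F(x^+)\le\tfrac43F^*+\tfrac18F(x).$$
Starting from $x=\mathbf 1$, after $t$ repetitions the value is at most $(32/21+8^{-t}n)F^*$. This is at most $2F^*$ for $t=\lceil\log_8(4n)\rceil$.

For the lower bound take $m=\lfloor(N_\Lambda-1)/8\rfloor$. As before, we may assume that $m\ge1$. Then
$$h(m)\ge h(N_\Lambda-1)>(N_\Lambda-1)^2\ge64m^2,$$
and so $n\ge64m^3$. Choose $\rho^2=n/(2m)$. This gives $m\gamma=1/2$ and $2\rho/n\le1/4$.

The vector equal to $1/\rho$ on $\{i_1,\dots,i_m\}$ and zero elsewhere satisfies (5.1). Using weights that tend to $h(m)$ on this set, we find
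$$F^*\le\frac{m}{\rho^2h(m)}\le\frac1{32n}.$$
Since $\|\hat\lambda\|_1\le n$, the inequality $F(\hat\lambda)\le2F^*$ and (2.1) imply $\|f(\hat\lambda)\|_1\le1/4$. Thus (5.2) holds, and (5.3) applies. ∎

For $\ell_r$-norm kernel learning, $\Lambda$ is the positive part of an $\ell_r$ ball with $r\ge1$. Then $h(N)=(n/N)^{1/r}$ and
$$N_\Lambda=\lceil n^{1/(2r+1)}\rceil.$$
This exponent was known as an upper bound for the corresponding regression problems with a least squares solver [1, 7]. Theorem 6.1 shows that it is attainable for every loss and optimal for support vector machines.

For the $k$-support norm, $\Lambda$ is a multiple of $\{\lambda\in[0,1]^n:\|\lambda\|_1\le k\}$. Then $h(N)=n/\max\{k,N\}$ and
$$N_\Lambda=\big\lceil\min\{n^{1/3},\sqrt{n/k}\}\big\rceil.$$

## 7 Conclusion

Up to logarithmic factors, learning a combination of $n$ kernels to relative accuracy $\epsilon$ requires training $\min\{(n/\epsilon)^{1/3},n\}$ kernel machines in the worst case. This many suffice for every penalty of the form (1.1). Neither randomization nor access to the support vectors improves the rate.

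Our results count exact calls and treat the data independent computations between them as free. We have not optimized those computations or the logarithmic factors. The lower bounds use margin losses, so they leave open whether a wrapper designed only for the square loss can do better. It would also be useful to find the analogue of the critical size for sets without permutation symmetry, such as those defined by trees.

## Appendix

We prove Lemma 3.1. The rule perturbs the model by a random linear function and averages the resulting minimizers. The estimate for the component $p$ below is a Gaussian form of the argument in [3].

**Proof of Lemma 3.1.** Let $g$ be a standard Gaussian vector in $\mathbb R^n$, so that $\mathbb E\|g\|_\infty\le\sqrt{2\log(2n)}$. Put $w=R(1+\sqrt{2\log(2n)})$ and $\kappa=w/\eta$. Define
$$\psi_M(g)=\max\Big\{\langle g,p\rangle-\frac NR\|q\|_2^2-\kappa M(p+q):\ \|p\|_1\le R,\ q\in\mathbb R^n\Big\}.$$

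The maximum is attained, and $\psi_M$ is convex and $R$-Lipschitz. Wherever $\psi_M$ is differentiable, hence almost everywhere, the maximizing $p$ is unique and equals $\nabla\psi_M(g)$. Given $p$, the maximizing $q$ is unique, and $p+q$ is the image of $p$ under a proximal map, which is nonexpansive. Thus $p$ and $q$ are bounded measurable functions of $g$. We set
$$s(M)=\mathbb E(p+q).$$
Write $\psi_t,p_t,q_t$ for the objects associated with $M_t$.

*Step 1: the values.* Comparison with $(p^\circ,q^\circ)$ gives the first of the inequalities
$$-R-\kappa v\le\mathbb E\psi_t\le R\sqrt{2\log(2n)}-\kappa\,\mathbb EM_t(p_t+q_t).\tag{A.1}$$
The second follows from $\langle g,p_t\rangle\le R\|g\|_\infty$. By Jensen's inequality,
$$M_t(s(M_t))\le v+w/\kappa=v+\eta.$$

The functions $d_t=\psi_{t-1}-\psi_t$ are nonnegative and $2R$-Lipschitz. From (A.1) and $M_0\ge v-\Delta$ we obtain
$$\sum_{t\in\mathbb N_N}\mathbb Ed_t=\mathbb E\psi_0-\mathbb E\psi_N\le w+\kappa\Delta\le2w\Delta/\eta.\tag{A.2}$$

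*Step 2: the movement of $q$.* The objective defining $\psi_{t-1}$ is the sum of a concave function and $-(N/R)\|q\|_2^2$. Its value at $(p_t,q_t)$ is therefore at most $\psi_{t-1}-(N/R)\|q_t-q_{t-1}\|_2^2$. That value is also at least $\psi_t$, because $M_{t-1}\le M_t$. Hence
$$\|q_t-q_{t-1}\|_2\le\sqrt{d_tR/N}\le\tfrac12(d_t+R/N).\tag{A.3}$$

*Step 3: the movement of $p$.* Gaussian integration by parts gives $\mathbb E(p_{t-1}-p_t)=\mathbb E[g\,d_t(g)]$. Fix a unit vector $e$, and put $\xi=\langle e,g\rangle$ and $\tau=2\sqrt{\log(6N)}$. Since $d_t\ge0$,
$$\mathbb E[\xi\,1_{\{|\xi|\le\tau\}}d_t(g)]\le\tau\,\mathbb Ed_t.$$

The variable $\xi1_{\{|\xi|>\tau\}}$ has mean zero and is independent of $g-\xi e$. We may therefore subtract $d_t(g-\xi e)$ from $d_t(g)$ in the remaining term. The Lipschitz bound and the Cauchy–Schwarz inequality then give
$$\mathbb E[\xi\,1_{\{|\xi|>\tau\}}d_t(g)]\le2R\,\mathbb E[\xi^21_{\{|\xi|>\tau\}}]\le2R\sqrt6\,e^{-\tau^2/4}\le R/N.$$
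As $e$ was arbitrary,
$$\|\mathbb E(p_t-p_{t-1})\|_2\le\tau\,\mathbb Ed_t+R/N.\tag{A.4}$$

Combining (A.2), (A.3) and (A.4), the total movement is at most
$$(2\tau+1)\,w\,\frac\Delta\eta+\frac{3R}2\le CR\,\frac\Delta\eta\,\log(6nN).\qquad∎$$

The expectation defining $s(M)$ can be estimated by sampling. In Step 3 of the proof of Theorem 3.1, the center $s^{t-1}$ used by the algorithm may be replaced by any point within distance $R/N$ of it, at the cost of a change in $C_0$. The vector $p+q$ ranges over a set of diameter at most $2R$. Hence $O(N^2\log(2N/\beta))$ samples per iteration achieve this precision throughout a run with probability $1-\beta$. Each sample is a convex program in $O(n)$ variables and requires no call.

## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

[2] A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.

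[3] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[5] H. H. Chin, A. Mądry, G. L. Miller and R. Peng. Runtime guarantees for regression problems. *ITCS*, 2013.

[6] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

[7] A. Ene, T. D. Nguyen and A. Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. arXiv:2510.01729, 2025.

[8] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. *ICML*, 2019.

[9] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

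[10] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

[11] A. Jambulapati, Y. P. Liu and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC*, 2022.

[12] M. Kloft, U. Brefeld, S. Sonnenburg and A. Zien. $\ell_p$-norm multiple kernel learning. *Journal of Machine Learning Research*, 12, 2011.

[13] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

[14] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5, 2004.

[15] N. S. Manoj and K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252, 2026.

[16] C. A. Micchelli, J. M. Morales and M. Pontil. Regularizers for structured sparsity. arXiv:1010.0556, 2010.

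[17] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

[18] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

[19] A. Rakotomamonjy, F. Bach, S. Canu and Y. Grandvalet. SimpleMKL. *Journal of Machine Learning Research*, 9, 2008.

[20] M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

[21] S. Sonnenburg, G. Rätsch, C. Schäfer and B. Schölkopf. Large scale multiple kernel learning. *Journal of Machine Learning Research*, 7, 2006.

[22] Z. Xu, R. Jin, I. King and M. R. Lyu. An extended level method for efficient multiple kernel learning. *NIPS*, 2008.
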